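# Determinants Govern Dictionary-based Embeddings: Cardinality and Sample Complexity for Every Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Hamming embeddings that are used for Bayesian optimization (BO) over high-dimensional binary spaces. Their regret guarantee depends on the cardinality of the embedded search space, which has so far been bounded through the coherence of the dictionary. We determine the logarithm of this cardinality up to a universal constant factor, for every dictionary in every dimension. It is given by a *determinant complexity* $\kappa$: the least rank plus log Gram determinant of an integer matrix through which the embedding factors. For a Gaussian process objective with a squared exponential kernel and bounded lengthscales, we show that $2^{\Theta(\kappa)}$ noiseless evaluations are necessary and sufficient for optimization. For arbitrary lengthscales, a weighted form of $\kappa$ determines the top eigenvalue of that kernel up to a constant power and a factor of two. The main step is an inverse Littlewood–Offord theorem for arbitrary real matrices that holds at all probabilities, including exponentially small ones.

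## 1 INTRODUCTION

Feature selection, compiler tuning and many other design tasks call for optimizing an expensive function of $d$ binary variables. The BODi method of Deshwal et al. (2023) describes an input by its Hamming distances to the $m$ rows of a dictionary $A$. It then fits a Gaussian process (GP) to these features.

The analysis of BODi credits its efficiency to the small cardinality of the embedded space $\mathcal S_A$. A dictionary should shrink the space without erasing the objective, so its designer needs to know how large $\mathcal S_A$ is. The available bound depends on how close the rows are to orthogonal. However, its logarithm has order $m\log d$ for every dictionary, and there is no matching lower bound.

This paper identifies the quantity that governs the cardinality. Let $\bar A$ be the $\pm1$ form of the dictionary, and define

$$\kappa_A=\min\big\{\,r+\log_2\det(BB^\top)\ :\ B\in\mathbb Z^{r\times d}\text{ has rank }r,\ \ker B\subseteq\ker\bar A\,\big\}.$$

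We prove that there is a universal constant $c>0$ such that every dictionary satisfies

$$2^{c\kappa_A}\le|\mathcal S_A|\le2^{\kappa_A}.$$

The lower bound is the difficult half. It says that a dictionary can compress the cube only by factoring through an integer matrix of small rank and small determinant.

The contributions are:

1. A characterization of $\log|\mathcal S_A|$ up to a universal factor. The same quantity determines the probability of the most likely embedded point, up to a constant power.
2. An extension to arbitrary lengthscales, which characterizes the top eigenvalue of the squared exponential kernel and gives a lower bound for prediction.
3. Upper and lower bounds of $2^{\Theta(\kappa_A)}$ on the number of noiseless evaluations that BO needs, for the squared exponential kernel with bounded lengthscales.
4. A comparison of the two dictionary designs of BODi. At $m\approx d/\log d$, every Walsh–Hadamard dictionary leaves only $2^{o(d)}$ points, although its rows are orthogonal. A diverse random dictionary typically leaves $2^{\Theta(d)}$.

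## 2 BACKGROUND

**Notation.** We write $\log$ for $\log_2$. The letters $c,C,C_0,C_1$ denote positive universal constants. In probabilities and expectations, $z$ and $z'$ are independent and uniform on $\{0,1\}^d$.

**Hamming embeddings.** For $A\in\{0,1\}^{m\times d}$, let $\phi_A(z)$ be the vector of Hamming distances from $z$ to the rows of $A$, and let $\mathcal S_A=\phi_A(\{0,1\}^d)$. With $\bar A_{ij}=2A_{ij}-1$, the affine representation of Deshwal et al. reads

$$\phi_A(z)=\phi_A(0)-\bar Az.$$

**Gaussian processes.** The squared exponential kernel on the embedding, with lengthscales $\ell_1,\dots,\ell_m$, is

$$k_W(z,z')=\exp\big(-\tfrac12\|W(z-z')\|^2\big),\qquad W=\operatorname{diag}(1/\ell_i)\,\bar A.$$

We use the same formula for any real matrix $W$. Let $\lambda_1(W)$ be the largest eigenvalue of the matrix $2^{-d}(k_W(z,z'))_{z,z'}$, which has trace one.

**Lattices.** A lattice is a discrete subgroup of a Euclidean space. Its determinant is its covolume in its span. The zero lattice and the empty matrix have determinant one. A sublattice $M\subseteq\Gamma$ is *primitive* if $M=\Gamma\cap\operatorname{span}M$.

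We call $\Gamma$ *$q$-sparse* if every sublattice $M$ has $\det M\ge q^{\operatorname{rank}M}$. A $1$-sparse lattice of determinant one is *stable*. We use three standard facts:

- Sublattices $M,M'$ of a lattice satisfy $\det(M\cap M')\det(M+M')\le\det M\det M'$.
- For a rational subspace $U$, the lattices $U\cap\mathbb Z^N$ and $U^\perp\cap\mathbb Z^N$ have equal determinants.
- Every lattice has a *canonical filtration* $0=\Gamma_0\subset\dots\subset\Gamma_p=\Gamma$. The projection of $\Gamma_i$ orthogonally to $\Gamma_{i-1}$ is $\alpha_i$ times a stable lattice, and $\alpha_1<\dots<\alpha_p$.

## 3 RELATED WORK

**Combinatorial BO.** Deshwal et al. (2023) combine their cardinality bound with the GP-UCB analysis of Srinivas et al. (2010). Papenmeier et al. (2023) found empirically that the performance of BODi depends on where the optimum lies. Lower bounds such as those of Scarlett et al. (2017) concern continuous domains of fixed dimension and do not distinguish between dictionaries.

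**Subset sums and anti-concentration.** Up to an affine change, $\mathcal S_A$ is the set of subset sums of the columns of $\bar A$. Let $\rho$ be the largest probability of a single sum. Halász (1977), Rudelson and Vershynin (2009) and Ferber et al. (2022) give upper bounds on $\rho$ or on small-ball probabilities under spanning or Diophantine conditions.

The inverse theorems of Tao and Vu (2009) and Nguyen and Vu (2011) describe the summands when $\rho\ge d^{-O(1)}$. In that range they are more precise than our result, which loses a constant power. Our result covers every value of $\rho$ and has no exceptional summands. Our greedy selection descends from the dissociated-set argument used by Tao and Vu.

Nederlof et al. (2021) showed that strong concentration forces few subset sums. Jain et al. (2021) improved this: $\rho\ge2^{-\varepsilon d}$ allows at most $2^{O(\sqrt\varepsilon d)}$ sums. Theorem 3 gives $2^{O(\varepsilon d)}$. Our contribution is the determinant description of both quantities, and we claim no priority for this last inequality on its own.

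**Reverse Minkowski theorems.** Our main external tool is a covering bound of Regev and Stephens-Davidowitz (2024), together with the slicing theorem of Klartag and Lehec (2025). The closest application we know is by Anthony (2026), who builds on Chen (2026) and credits a note by Plasma AI. He uses determinants and the reverse Minkowski theorem to analyze one particular matrix, the low-degree Walsh rows.

In the ambient dimension, the covering bound counts points with an error of $2^{O(d)}$, which is as large as the cube. The new step in this paper replaces the $d$ columns by a short list of random block sums, to which the bound can be applied usefully.

## 4 DETERMINANT COMPLEXITY

For an integer matrix $B\in\mathbb Z^{r\times d}$ of rank $r\ge0$, let $P_B$ be the orthogonal projection onto $\ker B$. For $W\in\mathbb R^{m\times d}$ define

$$\kappa(W)=\min_B\Big\{r+\log\det(BB^\top)+\log\det(I+WP_BW^\top)\Big\},$$

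$$\kappa_\infty(W)=\min_{B:\ WP_B=0}\Big\{r+\log\det(BB^\top)\Big\}.$$

Thus $\kappa_A=\kappa_\infty(\bar A)$.

The first two terms pay for recording the integer vector $Bz$ exactly. The third is a Gaussian information gain for the part of $W$ that $B$ does not capture. Taking $r=0$ gives $\kappa(W)\le\log\det(I+WW^\top)$. Taking $B=I$ gives $\kappa(W)\le\kappa_\infty(W)\le d$.

By the Cauchy–Binet formula, $\det(BB^\top)$ is the sum of the squared maximal minors of $B$. These minors are integers and determine $\ker B$. Hence only finitely many kernels occur at cost at most $d$, and both minima are attained. It also follows that

$$\kappa(tW)=\kappa_\infty(W)\quad\text{for all sufficiently large }t.\tag{1}$$

## 5 BLOCK SELECTION

We now describe the procedure behind the lower bound. It is a device for the proof and need not be efficient.

Let $q$ be the universal integer fixed in Lemma 9, and set

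$$Q=q!,\qquad\theta=Qq,\qquad s=10\theta.$$

A list $V=(v_1,\dots,v_N)$ of at most $d$ vectors in $\mathbb R^m$ defines the lattice

$$\Gamma(V)=\{(x,Vx):x\in\mathbb Z^N\}\subset\mathbb R^d\times\mathbb R^m,$$

where $x$ is padded with zeros. Short vectors of this lattice are approximate integer relations within the list.

The *dense part* $D(V)$ is the largest sublattice $M\subseteq\Gamma(V)$ that minimizes $\det M/s^{\operatorname{rank}M}$. It exists by Lemma 8. For $v\in\mathbb R^m$ put

$$|v|_V=\operatorname{dist}\big((0,v),\ \Gamma(V)+\operatorname{span}D(V)\big).$$

This measures how costly it is to approximate $v$ from the list, when real coefficients are allowed along the dense part.

> **Algorithm 1** Block selection
>
> **requires:** columns $w_1,\dots,w_d$ of $W$, and a hidden uniform $z\in\{0,1\}^d$
>
> 1. Start with an empty list $V$ and all indices unused.
> 2. For each unused $j$, compute $c_j=|Qw_j|_V^2$. If these sum to less than $2\theta^2$, stop.
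> 3. If some unused $j$ has $c_j\ge\theta^2$, let $I=\{j\}$. Otherwise choose a set $I$ of unused indices with $2\theta^2\le\sum_{j\in I}c_j\le3\theta^2$. Break ties by a fixed rule.
> 4. Reveal the unordered pair $\{z_I,\mathbf 1-z_I\}$, and let $\zeta$ be its member with first coordinate zero. Set $v=\sum_{j\in I}(1-2\zeta_j)w_j$.
> 5. If $|Qv|_V\ge\theta$, append $v$ to $V$.
> 6. Mark $I$ as used and return to step 2.

The appended vectors keep $\Gamma(V)$ sparse, so their subset sums are spread out. Each round appends a vector with probability bounded below. A run with few rounds yields a matrix $B$ of small cost. A large value of $\kappa(W)$ therefore forces many rounds, and hence a widely spread $Wz$.

## 6 THEORETICAL ANALYSIS

We begin with the direction that follows by counting.

**Proposition 1 (Factorizations compress).** *If $B\in\mathbb Z^{r\times d}$ has rank $r$, then $|B\{0,1\}^d|\le2^r\det(BB^\top)$. Consequently, every real matrix $W$ satisfies*

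$$|W\{0,1\}^d|\le2^{\kappa_\infty(W)}\qquad\text{and}\qquad\mathbb E\,k_W(z,z')\ge2^{-\kappa(W)}.$$

*Proof.* See Appendix A. ∎

Our main theorem is the converse. Its constant does not depend on $d$, $m$ or the entries of $W$.

**Theorem 2 (Kernel concentration).** *There is a universal $c>0$ such that every $W\in\mathbb R^{m\times d}$ satisfies*

$$2^{-\kappa(W)}\le\mathbb E\,k_W(z,z')\le\lambda_1(W)\le\sup_{y\in\mathbb R^m}\mathbb E\,e^{-\|Wz-y\|^2/2}\le2^{1-c\kappa(W)}.$$

*Proof.* See Appendices B and C. ∎

Letting the lengthscales tend to zero gives the cardinality.

**Theorem 3 (Embedding cardinality).** *There is a universal $c>0$ such that, for every real matrix $W$ and $\rho=\max_y\mathbb P(Wz=y)$,*

$$2^{c\kappa_\infty(W)}\le1/\rho\le|W\{0,1\}^d|\le2^{\kappa_\infty(W)}.$$

*In particular, $c\kappa_A\le\log|\mathcal S_A|\le\kappa_A$ for every dictionary $A$.*

*Proof.* The case $W=0$ is trivial. Otherwise $\rho\le1/2$, by conditioning on all coordinates except one with a nonzero column. Theorem 2 applied to $tW$, together with (1), gives $\rho\le2^{1-c\kappa_\infty(W)}$. Multiplying the two bounds gives $\rho^2\le2^{-c\kappa_\infty(W)}$, and we halve $c$. The middle inequality is the pigeonhole principle, and the last is Proposition 1. ∎

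Theorem 3 is an inverse Littlewood–Offord theorem. If some subset sum has probability at least $2^{-h}$, then all the summands are linear images of integer vectors in $O(h)$ dimensions. The matrix $B$ formed by those vectors has $\det(BB^\top)\le2^{O(h)}$.

**Categorical variables.** Suppose each variable has at most $\tau\ge2$ values. Let $W$ have one column for each variable and each non-reference value, recording the change in the embedding when that variable leaves its reference value.

Then $\mathcal S_A$ lies in a translate of the set of subset sums of $W$. That set is in turn a sum of $\tau-1$ sets, one for each value, and each has size at most $|\mathcal S_A|$. Hence

$$c\,\kappa_\infty(W)/(\tau-1)\le\log|\mathcal S_A|\le\kappa_\infty(W).$$

We next turn to sample complexity. The first consequence holds for all lengthscales.

**Corollary 4 (Prediction).** *Let $f\sim\mathrm{GP}(0,k_W)$. After any $T$ adaptively chosen evaluations, noiseless or with independent Gaussian noise, the posterior variance averaged over the cube is at least $1-T\,2^{1-c\kappa(W)}$.*

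*Proof.* The prior covariance minus the posterior covariance is positive semidefinite, has rank at most $T$, and is dominated by the prior covariance. Its trace divided by $2^d$ is therefore at most $T\lambda_1(W)$. ∎

For bounded lengthscales we obtain matching exponents for optimization itself. Rows that have been pruned by an infinite lengthscale should first be deleted from $A$.

**Theorem 5 (Optimization).** *Fix $L\ge1$ and $\varepsilon\in(0,1)$. There are $c',\kappa_0>0$, depending only on $L$ and $\varepsilon$, with the following property. Let $A$ be any dictionary with $\kappa_A\ge\kappa_0$, let all lengthscales lie in $(0,L]$, and let $f\sim\mathrm{GP}(0,k_W)$. Every adaptive algorithm that makes $T\le2^{c'\kappa_A}$ noiseless evaluations $z_1,\dots,z_T$ satisfies*

$$\mathbb E\max_{t\le T}f(z_t)\le\varepsilon\,\mathbb E\max_zf(z).$$

*Conversely, at most $2^{\kappa_A}$ noiseless evaluations suffice to find a maximizer.*

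*Proof.* See Appendix D. ∎

In this regime, Deshwal et al. were right to single out cardinality. No acquisition function can reach a fixed fraction of the expected optimum with fewer than some fixed power of $|\mathcal S_A|$ evaluations.

## 7 THE TWO DICTIONARY DESIGNS

A *diverse random* dictionary has independent rows. Each row draws $p$ uniformly from $(0,1)$ and then has independent Bernoulli$(p)$ entries.

For $d=2^n$, a *Walsh dictionary* has as the rows of $\bar A$, up to sign, $m$ distinct characters $\chi_a(u)=(-1)^{a\cdot u}$ of $\mathbb F_2^n$. Deshwal et al. identify their wavelet design with this subsampled Hadamard transform, and our statement concerns that form.

**Proposition 6 (Dictionary designs).**

1. *A diverse random dictionary has $\kappa_A=\Theta(\min\{d,m\log d\})$ with probability tending to one as $d\to\infty$, uniformly in $m\ge1$.*
2. *Every Walsh dictionary has $\kappa_A\le m+m\sqrt{2n\ln(d/m)}$.*

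*Proof.* See Appendix E. ∎

At $m=\lfloor d/n\rfloor$, the first design has log-cardinality $\Theta(d)$. The second has log-cardinality $O(d\sqrt{\log\log d/\log d})$. The orthogonal design thus collapses the search space far more than the random one, which is the opposite of what coherence suggests. The cause is divisibility of its minors, and inner products between rows do not record this.

## 8 DISCUSSION

We have characterized, up to constants in the exponent, how much any dictionary compresses the cube. For the squared exponential kernel with bounded lengthscales, the same invariant gives the number of evaluations needed to optimize.

Several limitations remain.

- The constant $c$ produced by the proof is very small, so the lower bounds give no numerical guidance at benchmark sizes.
- We give no efficient method for computing $\kappa$. Any single matrix $B$ does certify an upper bound.
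- For unbounded lengthscales, we prove a lower bound for prediction but no matching upper bound.
- Theorem 5 does not cover the Matérn kernel used in the BODi experiments. Theorem 3 involves no kernel. The bounds of Theorem 2 can be integrated over scales to bound the top eigenvalue of any mixture of squared exponential kernels, including the Matérn kernel.

---

# Supplementary Materials

## A Factorizations Compress

*Proof of Proposition 1.* The zonotope $B[0,1]^d$ is tiled by integer translates of the parallelepipeds $B_I[0,1]^r$, one for each nonsingular $r\times r$ submatrix $B_I$ (Shephard, 1974). A closed tile contains at most $2^r$ representatives of each class of $\mathbb Z^r/B_I\mathbb Z^r$. Hence

$$|B\{0,1\}^d|\le2^r\sum_I|\det B_I|\le2^r\sum_I(\det B_I)^2=2^r\det(BB^\top).$$

If $WP_B=0$, then $Bz$ determines $Wz$. This proves the cardinality bound.

For the kernel bound we compare cutoff rate with mutual information, as in Gallager (1965). Let $B$ attain $\kappa(W)$, and let $g$ be a standard Gaussian vector. Consider the observation

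$$Y=(Bz,\ WP_Bz+g/2),$$

with conditional density $p(y\mid z)$ and marginal density $p(y)$. Since $z$ has covariance $I/4$, the Gaussian entropy bound gives

$$I(z;Y)\le\log|B\{0,1\}^d|+\tfrac12\log\det(I+WP_BW^\top)\le\kappa(W).$$

The integral $\int\sqrt{p(y\mid z)p(y\mid z')}\,dy$ equals $k_W(z,z')$ when $Bz=Bz'$, and is zero otherwise. Let $z_1,z_2$ be independent posterior samples given $Y$. Jensen's inequality yields

$$\mathbb E\,k_W(z,z')\ge\mathbb E\!\int\!\sqrt{p(y\mid z)p(y\mid z')}\,dy=\mathbb E\frac{p(Y)}{\sqrt{p(Y\mid z_1)p(Y\mid z_2)}}\ge2^{-I(z;Y)}.\qquad∎$$

## B Sparse Lattices

We use the following published result.

**Covering theorem.** *Every stable lattice of rank $N$ has covering radius at most $C\sqrt N$ in its span.*

Regev and Stephens-Davidowitz (2024, Theorem 6.7 of the arXiv version) prove this with $C$ a constant multiple of the largest isotropic constant of a convex body of dimension at most $N$. Klartag and Lehec (2025) prove that isotropic constants are universally bounded.

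**Lemma 7 (Points in a ball).** *A $q$-sparse lattice of rank $N$ has at most $C_0^N$ points in any ball of radius $q\sqrt N$.*

*Proof.* Rescale so that $q=1$, and work in the span of the lattice. All the scales $\alpha_i$ of the canonical filtration are at least one, because $\alpha_1\ge1$. Multiply the $i$th orthogonal piece by $1/\alpha_i$.

This map is a contraction, and the image lattice has a filtration with stable quotients. The image therefore has determinant one. Its squared covering radius is at most the sum of those of the quotients, and so at most $C^2N$.

The Voronoi cells of the images of the points being counted have volume one. They lie in a ball of radius $(1+C)\sqrt N$, whose volume is at most $C_0^N$. ∎

**Lemma 8 (Dense part).** *Among the sublattices $M$ of a lattice $\Gamma$ that minimize $g(M)=\log\det M-\operatorname{rank}M\cdot\log s$, there is a largest one, $D$. Let $P$ project orthogonally to $\operatorname{span}D$. Then:*

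1. *$D$ is primitive, and $\det D\le s^{\operatorname{rank}D}$.*
2. *$P\Gamma$ is $s$-sparse.*
3. *If $\Gamma\subseteq\Gamma'$, the dense part $D'$ of $\Gamma'$ contains $D$.*

*Proof.* The minimum is attained because the exterior powers of $\Gamma$ are discrete. The determinant inequality of Section 2 gives

$$g(M\cap M')+g(M+M')\le g(M)+g(M').$$

Hence minimizers are closed under sums. They are primitive, since saturating a non-primitive sublattice lowers its determinant. So there is a largest minimizer, and $g(D)\le g(0)=0$.

A sublattice $\Lambda\subseteq P\Gamma$ has a preimage $M\supseteq D$ in $\Gamma$ with $g(M)=g(D)+g(\Lambda)$. Hence $g(\Lambda)\ge0$.

Finally, $g(D\cap D')\ge g(D)$ implies $g(D+D')\le g(D')$. Maximality of $D'$ gives $D\subseteq D'$. ∎

**Lemma 9 (Sparse lists spread out).** *Fix an integer $J\ge1$ with $C_0^{1/J}\le2^{1/4}$, and let $q=2^{J+1}$. If $\Gamma(V)$ is $q$-sparse and $\xi$ is uniform on $\{0,1\}^N$, then for every $y$,*

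$$\mathbb E\,e^{-\|V\xi-y\|^2/2}\le(5/6)^N.$$

*Proof.* Assume $N\ge1$, and let $\mathcal A=\{\xi:\|V\xi-y\|^2\le3N\}$. For $\xi_0,\dots,\xi_{J-1}\in\mathcal A$, put $x=\sum_i2^i\xi_i$. By uniqueness of binary expansions, this gives $|\mathcal A|^J$ distinct vectors.

Each of them satisfies

$$\|x\|\le2^J\sqrt N,\qquad\|Vx-(2^J-1)y\|\le2^J\sqrt{3N}.$$

The points $(x,Vx)$ thus lie in one ball of radius $q\sqrt N$. Lemma 7 gives $|\mathcal A|\le2^{N/4}$.

The expectation is therefore at most $2^{-3N/4}+e^{-3N/2}$. This is at most $(5/6)^N$, because $2^{-3/4}+e^{-3/2}<5/6$. ∎

## C Analysis of Block Selection

The set $\Gamma(V)+\operatorname{span}D(V)$ is a closed subgroup. By Lemma 8, it grows when a vector is appended to $V$. This gives three properties:

- **(P1)** $|tv|_V\le t|v|_V$ for positive integers $t$.
- **(P2)** Appending to $V$ never increases $|v|_V$.
- **(P3)** Each list member $v_i$ has $|Qv_i|_V\le Q$, since $(Qe_i,Qv_i)\in\Gamma(V)$.

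Below, $\Gamma$, $D$ and $P$ refer to the current list. Note that $|v|_V$ is the least norm in the coset $P(0,v)+P\Gamma$.

**Lemma 10 (Appending preserves sparsity).** *If $\Gamma(V)$ is $q$-sparse and $|Qv|_V\ge\theta$, then $\Gamma(V,v)$ is $q$-sparse.*

*Proof.* Let $M'$ be a sublattice of $\Gamma(V,v)$ not contained in $\Gamma$, and let $M=M'\cap\Gamma$. Then $M'=M+\mathbb Z\gamma$, where

$$\gamma=(x+te_{N+1},\ Vx+tv),\qquad x\in\mathbb Z^N,\quad t\ge1.$$

We have $\det M'=\det M\cdot\operatorname{dist}(\gamma,\operatorname{span}M)$, and this distance is at least $t\ge1$. We must show that $\det M'\ge q^{\operatorname{rank}M+1}$.

*Case 1: $M\not\subseteq D$.* As $D$ is primitive, $p=\operatorname{rank}PM\ge1$. The determinant inequality, with $\det(M+D)=\det D\cdot\det PM$, gives

$$\det M\ge\det(M\cap D)\det PM\ge q^{\operatorname{rank}M-p}s^p\ge q^{\operatorname{rank}M+1}.$$

The last step uses $s\ge q^2$.

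*Case 2: $M\subseteq D$.* It is enough to show that $\operatorname{dist}(\gamma,\operatorname{span}D)\ge q$. The vector $(e_{N+1},0)$ is orthogonal to $\Gamma$ and to $(0,v)$, so

$$\operatorname{dist}(\gamma,\operatorname{span}D)^2\ge t^2+|tv|_V^2.$$

If $t\ge q$, we are done. Otherwise $t$ divides $Q$, and (P1) gives $Qq\le|Qv|_V\le(Q/t)|tv|_V$. Hence $|tv|_V\ge q$. ∎

**Lemma 11 (Rounds often succeed).** *Given the earlier rounds, each round of Algorithm 1 appends a vector with probability at least $1/24$.*

*Proof.* If $I=\{j\}$ with $c_j\ge\theta^2$, then $v=w_j$ is always appended.

Otherwise, let $u_j$ be a shortest vector in $P(0,Qw_j)+P\Gamma$, so that $\|u_j\|^2=c_j$. Put

$$u=\sum_{j\in I}(1-2\zeta_j)u_j,\qquad\sigma^2=\sum_{j\in I}c_j\in[2\theta^2,3\theta^2].$$

Up to an overall sign, $u$ is a sum with independent uniform signs. Hence $\mathbb E\|u\|^2=\sigma^2$ and $\mathbb E\|u\|^4\le3\sigma^4$.

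The Paley–Zygmund inequality gives $\mathbb P(\|u\|^2\ge\sigma^2/2)\ge1/12$. Markov's inequality gives $\mathbb P(\|u\|^2>24\sigma^2)\le1/24$. So $\theta\le\|u\|\le9\theta$ with probability at least $1/24$.

The vector $u$ lies in $P(0,Qv)+P\Gamma$. By Lemma 8, nonzero vectors of $P\Gamma$ have norm at least $s=10\theta$. On the event above, every vector of this coset therefore has norm at least $\theta$, and $v$ is appended. ∎

**Lemma 12 (A short list gives a factorization).** *Let $V$ be a list of $N$ vectors, and let $\Delta=\sum_{j=1}^d|Qw_j|_V^2$. Then*

$$\kappa(W)\le(1+2\log s)N+5\Delta.$$

*Proof.* **Step 1: coordinates.** Let

$$U=\{x\in\mathbb R^N:(x,Vx)\in\operatorname{span}D\},\qquad D_0=U\cap\mathbb Z^N.$$

Let $\Pi$ be the orthogonal projection onto $U$, and put $H=V\Pi$. Since $D$ is primitive, it is the graph of $V$ over $D_0$. Thus

$$(\det D_0)^2\det(I+HH^\top)=(\det D)^2\le s^{2N}.\tag{2}$$

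A nearest point to $(0,Qw_j)$ in $\Gamma+\operatorname{span}D$ has the form $(y_j,Vy_j)$ with $y_j\in\mathbb Z^N+U$. Let $Y$ have columns $y_j$. Then

$$QW=VY+F,\qquad\|Y\|_{\mathrm F}^2+\|F\|_{\mathrm F}^2=\Delta.$$

**Step 2: the integer matrix.** Let the rows of $G$ be a basis of $U^\perp\cap\mathbb Z^N$. Then $\det(GG^\top)=(\det D_0)^2$, and $GY$ is an integer matrix.

Let the columns of $K$ be a basis of the lattice generated by the columns of $GY$. Write $GY=KB$. The matrix $B$ is integral and has full row rank $r\le N$.

Since $G$ has full row rank, some of its columns, forming a matrix $G'$, complete $K$ to a nonsingular square integer matrix $[K\mid G']$. For each set $I$ of $r$ columns,

$$\big|\det[KB_I\mid G']\big|=\big|\det[K\mid G']\big|\,|\det B_I|\ge|\det B_I|.$$

The matrices on the left are distinct maximal square submatrices of $[GY\mid G]$. The Cauchy–Binet formula gives

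$$\det(BB^\top)\le\det\big(G(I+YY^\top)G^\top\big)\le(\det D_0)^2\det(I+YY^\top).\tag{3}$$

The last step holds because compressing a matrix $X\succeq I$ to a subspace cannot increase its determinant.

**Step 3: the remainder.** If $u\in\ker B$, then $GYu=0$, so $Yu\in U$. Hence $QWP_B=(HY+F)P_B$, and

$$WP_BW^\top\preceq2HYY^\top H^\top+2FF^\top.$$

For positive semidefinite $X$ and $X'$ we have $\det(I+X+X')\le\det(I+X)\det(I+X')$. We also have

$$\det(I+HXH^\top)\le\det\big(I+H(I+X)H^\top\big)=\det(I+X)\det\big((I+X)^{-1}+H^\top H\big),$$

and the right side is at most $\det(I+X)\det(I+HH^\top)$. Therefore

$$\det(I+WP_BW^\top)\le\det(I+HH^\top)\det(I+2YY^\top)\det(I+2FF^\top).\tag{4}$$

Multiply (3) and (4), apply (2), and use $\ln\det(I+X)\le\operatorname{tr}X$. The cost of $B$ is at most $N+2N\log s+3\Delta/\ln2$. ∎

*Proof of Theorem 2.* The first inequality is Proposition 1. The second follows by testing the kernel matrix on the constant vector. The third bounds the top eigenvalue by the largest row sum. It remains to prove the fourth.

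**Every run is long.** Consider any run of Algorithm 1, with $R$ rounds and a final list $V$ of length $N\le R$. We bound $\Delta$ for this list.

- A column chosen alone belongs to the list, so it contributes at most $Q^2\le\theta^2$ by (P3).
- Any other block contributes at most $3\theta^2$ by (P2), whether or not its sum was appended.
- The unused columns together contribute less than $2\theta^2$.

Thus $\Delta\le3\theta^2(R+1)$, and Lemma 12 gives $\kappa(W)\le C_1(R+1)$. Every run therefore has at least

$$R_0=\max\{0,\lceil\kappa(W)/C_1-1\rceil\}$$

rounds.

**Long runs give spread.** Condition on the full transcript of the algorithm. It says exactly that $z_I\in\{\zeta,\mathbf1-\zeta\}$ for each block $I$. The first coordinates of the blocks therefore remain independent uniform bits. A block whose first coordinate is $\xi$ contributes $W_I\zeta+\xi v$ to $Wz$.

Condition also on the unused coordinates and on the bits of the blocks that were not appended. Then $Wz$ is a fixed vector plus $V\xi$, with $\xi$ uniform on $\{0,1\}^N$. By Lemma 10 and induction, $\Gamma(V)$ is $q$-sparse.

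Apply Lemma 9, and then Lemma 11 to each of the first $R_0$ rounds. For every $y$,

$$\mathbb E\,e^{-\|Wz-y\|^2/2}\le\mathbb E\,(5/6)^N\le(1-1/144)^{R_0}\le2^{1-c\kappa(W)}.\qquad∎$$

## D Sample Complexity of Optimization

*Proof of Theorem 5.* Almost surely, $f$ is a function on $\mathcal S=\mathcal S_A\subset\mathbb Z^m$. Evaluating one preimage of each point finds a maximizer, which proves the upper bound.

Put $h=\ln|\mathcal S|$. By Theorem 3, $h=\Theta(\kappa_A)$. Distinct points of $\mathcal S$ have correlation at most $e^{-1/(2L^2)}$. Sudakov's inequality (Ledoux and Talagrand, 1991) gives $\mathbb E\max f\ge c_L\sqrt h$, with $c_L>0$ depending only on $L$.

Choose $\delta\in(0,1)$ with $4\sqrt\delta\le\varepsilon c_L$. It suffices to bound the expected best value of the algorithm by $4\sqrt{\delta h}$. We may fix the algorithm's internal randomness.

**Step 1: small balls contain few points.** Let $r=\operatorname{rank}\bar A$. Linearly independent columns have distinct subset sums, so $r\le\log|\mathcal S|\le1.5h$. Some $r$ coordinates determine a point of $\mathcal S$.

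Let $\eta<e^{-2}$ and $b=\ln(1/\eta)$. The number of points of $\mathcal S$ within distance $\sqrt{\eta h}$ of a given one is at most

$$e^{b\eta h}\Big(\sum_{j\in\mathbb Z}e^{-bj^2}\Big)^r\le\exp\big(\eta h\ln(1/\eta)+5\eta h\big).$$

Fix $\eta=\eta(\delta)$ so that this is at most $e^{\delta h}$. Then choose $c'$ small and $\kappa_0$ large enough that

$$2T/\delta\le\min\{e^{\delta h},\ e^{\eta h/(2L^2)}\}.\tag{5}$$

**Step 2: the queries inform us about few points.** Write the kernel as $\langle\psi_y,\psi_{y'}\rangle$ with unit vectors $\psi_y$. Let $\Pi_t$ project onto the span of the vectors of the first $t$ queries. Say that $y$ is *exposed* at the first time $t$ with $\|\Pi_t\psi_y\|^2>\delta$.

Every queried point is exposed. Whether $y$ is exposed at time $t$ is determined by the first $t-1$ observations, since they determine the $t$th query.

Take a maximal set of exposed points with pairwise distances greater than $\sqrt{\eta h}$, and let $p$ be its size. Its Gram matrix has norm at most $1+pe^{-\eta h/(2L^2)}$. Since $\Pi_T$ has rank at most $T$,

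$$p\delta\le T\big(1+pe^{-\eta h/(2L^2)}\big).$$

By (5), $p\le2T/\delta\le e^{\delta h}$. By maximality and Step 1, at most $e^{2\delta h}$ points are exposed in any run.

**Step 3: exposed points have small values.** Let $\mu_t(y)$ be the posterior mean after $t$ queries. Its increments are conditionally centered Gaussians, with variances $\|\Pi_t\psi_y\|^2-\|\Pi_{t-1}\psi_y\|^2$.

Let $\mu^*(y)$ be its value just before $y$ is exposed, or at time $T$ if $y$ is never exposed. The conditional variances up to that time sum to at most $\delta$. Hence $\mathbb Ee^{\lambda\mu^*(y)}\le e^{\lambda^2\delta/2}$ for all $\lambda$, and

$$\mathbb E\max_{y\in\mathcal S}\mu^*(y)\le\sqrt{2\delta h}.$$

List the exposed points in order of exposure, breaking ties by a fixed rule. If $y$ is the $i$th, set $X_i=f(y)-\mu^*(y)$. Set $X_i=0$ if there is no $i$th point.

Given the observations before the $i$th exposure, $X_i$ is a centered Gaussian of variance at most one. Hence $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2/2}$, and

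$$\mathbb E\max_{i\le e^{2\delta h}}X_i\le2\sqrt{\delta h}.$$

The best observed value is at most the sum of these two maxima. Its expectation is at most $4\sqrt{\delta h}$. ∎

## E The Two Dictionary Designs

*Proof of Proposition 6.* **Diverse random dictionaries.** Let $B$ consist of a maximal independent set of rows of $\bar A$. Hadamard's inequality gives $\kappa_A\le m(1+\log d)$, and $\kappa_A\le d$ always holds.

For the lower bound, $z$ and $z'$ differ in at least $d/4$ coordinates except with probability $e^{-d/8}$. Fix such a pair. The bound on the largest binomial probability shows that a row with parameter $p$ is equidistant from them with probability at most $C/\sqrt{dp(1-p)}$. This is integrable in $p$, so

$$\mathbb E_A\,\mathbb P\big(\phi_A(z)=\phi_A(z')\big)\le e^{-d/8}+(\pi C/\sqrt d)^m=:\beta.$$

With probability at least $1-\sqrt\beta$, the collision probability is at most $\sqrt\beta$. In that case

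$$\kappa_A\ge\log|\mathcal S_A|\ge\tfrac12\log(1/\beta)=\Omega(\min\{d,m\log d\}).$$

**Walsh dictionaries.** The divisibility used here is classical, and it also underlies the count of Anthony (2026). Identify $u\in\mathbb F_2^n$ with a subset of $[n]$. Then

$$\chi_a(u)=\sum_{E\subseteq u}(-2)^{|E|}\prod_{i\in E}a_i.$$

A unimodular column operation therefore turns $\bar A$ into a matrix whose column indexed by $E$ is divisible by $2^{|E|}$.

Let $\mathcal E$ consist of $m$ subsets of $[n]$ of least total size. The greatest common divisor $g$ of the maximal minors of $\bar A$ is unchanged by the column operation, so $\log g\ge\sum_{E\in\mathcal E}|E|$.

Let the rows of $B$ be a basis of the integer points in the row space of $\bar A$. Since $\bar A\bar A^\top=dI$, we have $\det(BB^\top)=d^m/g^2$. Thus

$$\kappa_A\le m+\sum_{E\in\mathcal E}(n-2|E|).$$

Let $\nu$ be the average of $n-2|E|$ over $\mathcal E$. For every $t>0$, Jensen's inequality gives

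$$e^{t\nu}\le(d/m)(\cosh t)^n\le(d/m)e^{nt^2/2}.$$

Optimizing over $t$ yields $\nu\le\sqrt{2n\ln(d/m)}$. ∎
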